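\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm d}

\title[The worst-case error of $k$-point martingale kernels]{The worst-case error of $k$-point kernels for risk measures based on martingale transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

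\begin{abstract}
In this paper, we determine how much is lost when a risk measure with a martingale transport penalty on $\R^d$ is computed from kernels with at most $k$ atoms, where $2\le k\le d$. Kupper, Nendel, and Sgarabottolo use $k=2$, and their formula is not exact for $d\ge2$. We first couple every finitely supported centered random vector $Y$ with a mixture $Z$ of centered $k$-point laws such that $|Z|=|Y|$ and $\E[Z\,|\,Y]=\gamma Y$, with the optimal constant $\gamma^2=\frac{(k-1)(d+1)}{kd}$. For convex Lipschitz payoffs and superlinear radial costs, a rescaling of the cost therefore turns the $k$-point formula into an upper bound. For power costs, we then compute the worst-case error over $1$-Lipschitz payoffs exactly. For the cost $|y-x|^2/2$, it is $\frac12\sqrt{1-\gamma^2}$, and $\frac12(1-\gamma^2)$ if the payoffs are convex. For fixed $k$ and $d\to\infty$, the first value is approached under every reference measure. Finally, for a max call on i.i.d.\ Gaussian assets and a cubic cost, the share of the risk premium captured by two-point kernels tends to $2^{-3/4}$ as $d\to\infty$.
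\end{abstract}

\maketitle

\section{Introduction}

Model-free price bounds are suprema over martingale measures, cf.\ \cite{BHP}, and computing them from below requires a parametrization of these measures. With one risky asset, there is a natural choice. Every centered law on the real line is a mixture of centered two-point laws, see, e.g., \cite{Pinelis}, so binomial steps suffice for objectives that are linear in the transition kernel. With $d$ assets, the extreme centered laws have up to $d+1$ atoms, cf.\ \cite{Ciosmak,Winkler}, and the number of parameters is of order $d^2$. It is therefore tempting to work with fewer atoms, and one would like to know the resulting error.

This question arises in the work of Kupper, Nendel, and Sgarabottolo \cite{KNS} on risk measures with weak optimal transport penalties, which extends results from \cite{BDT}. Their main financial application concerns the risk measure
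\begin{equation}\label{eq.rho}
\rho(f):=\sup_{\nu}\bigg(\int f\,\d\nu-\inf_{\pi\in\operatorname{Mart}(\mu,\nu)}\int c(|y-x|)\,\pi(\d x,\d y)\bigg),
\end{equation}
where $\mu$ is a reference measure on $\R^d$ and $\operatorname{Mart}(\mu,\nu)$ is the set of martingale couplings. They show that $\rho(f)$ is the $\mu$-integral of a pointwise supremum over centered laws. In \cite[Section 4.4]{KNS}, the condition of zero mean is counted as one moment constraint, and the supremum is reduced to two-point laws. The multi-asset computations in \cite[Section 5.2]{KNS} rest on this reduction. The condition consists of $d$ scalar constraints, however, so for $d\ge2$ the two-point formula is only a lower bound.\footnote{We refer throughout to the arXiv version of \cite{KNS} from December 2023. Its representation theorem is not affected.} Nendel and Sgarabottolo \cite[Theorem 2.9]{NS} justify two-point kernels to first order, for twice differentiable payoffs and vanishing uncertainty. We know of no published sharp bound for nonsmooth payoffs or a fixed level of uncertainty.

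Our goal is to find the exact worst-case error of this reduction, and of any refinement with $k\le d$ atoms. Let $\rho_k(f)$ be the value obtained from kernels with at most $k$ atoms. The answers depend on $k$ and $d$ only through
\begin{equation}\label{eq.gamma}
\gamma=\gamma_{k,d}:=\sqrt{\frac{(k-1)(d+1)}{kd}}\qquad\text{and}\qquad\sigma=\sigma_{k,d}:=\sqrt{1-\gamma^2}=\sqrt{\frac{d+1-k}{kd}}.
\end{equation}

In a first step, we prove a substitute for the one-dimensional decomposition into two-point laws. Theorem \ref{thm.coupling} couples every finitely supported centered random vector $Y$ with a mixture $Z$ of centered $k$-point laws such that
\[
|Z|=|Y|\qquad\text{and}\qquad\E[Z\,|\,Y]=\gamma Y,
\]
and shows that $\gamma$ is optimal. Since the length of the jump is preserved, so is every radial cost. For convex Lipschitz payoffs and any superlinear cost $c$, it follows that $\rho(f)$ is at most the $k$-point value for the cost $c(\gamma\,\cdot)$, and no larger factor works, see Theorem \ref{thm.convex}. For these payoffs, the two-point formula thus gives both a lower and an upper bound.

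In a second step, we consider power costs with exponent $p\in(1,\infty)$. Theorem \ref{thm.exact} gives the largest possible value of $\rho(f)-\rho_k(f)$ over all reference measures and all $1$-Lipschitz payoffs, with or without convexity. For $c(v)=v^2/2$, the result reads
\[
\max_{\mu,\ f}\big(\rho(f)-\rho_k(f)\big)=\frac12\sqrt{\frac{d+1-k}{kd}},\qquad
\max_{\mu,\ f\text{ convex}}\big(\rho(f)-\rho_k(f)\big)=\frac{d+1-k}{2kd}.
\]
These maxima are attained at a Dirac measure, and one might hope that a diffuse reference measure averages the error away. Theorem \ref{thm.every} rules this out for the Lipschitz class. For fixed $k$ and $d\to\infty$, the worst-case error has the same limit under all reference measures, uniformly in the measure. For the cost above, the limit is $1/(2\sqrt k)$.

The loss also occurs for the max call priced in \cite{KNS}, see Theorem \ref{thm.maxcall}. Consider the cost $c(v)=v^3/\sqrt t$ used there, where $t$ is the time after the last quoted maturity. For a fixed nondegenerate Gaussian reference measure in dimension $d\ge2$, the error of the two-point formula is of exact order $t^{3/4}$ as $t\downarrow0$. For i.i.d.\ Gaussian assets, $t=1/12$, and $d\to\infty$, the risk premium $\rho(f)-\int f\,\d\mu$ tends to about $0.207$, whereas the two-point premium is below $0.123$ in every dimension.

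The geometry behind the constant $\gamma$ is classical. For $k=2$, it is the constant in Jung's theorem and in Gr\"unbaum's work on expansion constants \cite{Grunbaum}, see also \cite{DGK}. For general $k$, it appears in Henk's inequality \cite{Henk} and in its formulation by Brandenberg and K\"onig \cite{BK}. The order $k^{-1/2}$ is familiar from Maurey's empirical method \cite{Pisier} and from the dimension-free Carath\'eodory and Helly theorems in \cite{ABMT}. Tinarrage \cite{Tinarrage} recently found the sharp approximate Carath\'eodory theorem with equal weights. We claim no novelty for the two geometric lemmas in Section \ref{sec.coupling}, and include their short proofs for completeness. An approximate Carath\'eodory theorem yields a law that is almost centered, and recentering it changes the transport cost. Our coupling keeps both the martingale property and the cost, which is what leads to exact constants.

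Section \ref{sec.coupling} contains the setup and the coupling. In Section \ref{sec.errors}, we derive the worst-case errors. In Section \ref{sec.examples}, we discuss the max call and binomial trees, and characterize the norms for which two atoms suffice for all convex Lipschitz payoffs and all costs.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(\xi,b)$ for the closed ball with center $\xi$ and radius $b\ge0$, and $\Lip_1(\R^d)$ for the set of $1$-Lipschitz functions $\R^d\to\R$. The set of Borel probability measures with finite first moment is $\cP_1(\R^d)$, and $\mu f:=\int f\,\d\mu$. Let $\cM\subset\cP_1(\R^d)$ consist of the measures with mean zero, and $\cM_k\subset\cM$ of those supported on at most $k$ points.

If a point $m$ minimizes the maximum of finitely many convex functions on $\R^d$, we call an index \emph{active} if its function attains the maximum at $m$. We repeatedly use the following \emph{optimality condition}: if the active functions are differentiable at $m$, then zero is a convex combination of their gradients.

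\section{Martingale penalties and $k$-point kernels}\label{sec.coupling}

Throughout, let $2\le k\le d$ and $\mu\in\cP_1(\R^d)$. A \emph{cost} is a Borel function $c\colon[0,\infty)\to[0,\infty]$ with $c(0)=0$ and $c(v)/v\to\infty$ as $v\to\infty$. Its conjugate $c^*(s):=\sup_{v\ge0}(sv-c(v))$ is finite and convex on $[0,\infty)$ with $c^*(0)=0$. For a Lipschitz function $f\colon\R^d\to\R$, let
\[
Tf(x):=\sup_{\vartheta\in\cM}\int\big(f(x+y)-c(|y|)\big)\,\vartheta(\d y),
\]
and define $T_kf$ in the same way with $\cM_k$ in place of $\cM$. If $f$ is $L$-Lipschitz, then so are $Tf$ and $T_kf$, and
\begin{equation}\label{eq.trivial}
f\le T_kf\le Tf\le f+c^*(L).
\end{equation}
The function $Tf$ is the $C$-transform from \cite{KNS} for the martingale constraint, and \cite[Theorem 2.1]{KNS} states that the risk measure \eqref{eq.rho} satisfies $\rho(f)=\int Tf\,\d\mu$. We set
\[
\rho_k(f):=\int T_kf\,\d\mu,
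\]
and write $\rho^c$ and $\rho_k^c$ when the cost needs to be specified. The formula in \cite[Section 4.4]{KNS} is $\rho_2(f)$. No martingale kernel with at most $k$ atoms at each point achieves more than $\rho_k(f)$. Our lower bounds on the error therefore apply to every parametrization of such kernels, including neural networks of any size.

Recall that
\begin{equation}\label{eq.finite}
Tf=T_{d+1}f.
\end{equation}
Indeed, the mean of an integrable random vector lies in the convex hull of any set that carries its law. Applied to $\big(y,f(x+y)-c(|y|)\big)$, this shows that finitely supported laws suffice. On a given finite support, the problem is a linear program in the weights with $d+1$ equality constraints.

We start with a form of Henk's inequality, cf.\ \cite{Henk} and \cite[Proposition 3.6]{BK}.

\begin{lemma}\label{lem.cara}
If the origin is a convex combination of unit vectors in $\R^d$, then some convex combination of at most $k$ of these vectors has norm at most $\sigma$.
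\end{lemma}

\begin{proof}
Consider unit vectors $v_1,\dots,v_n$ with $n\ge3$ and weights $w_i>0$ that sum to one. Let
\[
z:=\sum_iw_iv_i,\qquad\bar v:=\frac1n\sum_iv_i,\qquad V:=1-|z|^2=\sum_iw_i|v_i-z|^2,\qquad H:=\sum_i\frac1{w_i}.
\]
Choose an index $I$ with $\P(I=i)=1/(Hw_i)$, remove its weight, and share it equally among the other indices. The barycenter then moves by $\zeta:=\frac n{n-1}w_I(\bar v-v_I)$. We have $\E\zeta=0$ and
\[
\E|\zeta|^2=\frac{n^2}{(n-1)^2H}\sum_iw_i|v_i-\bar v|^2=\frac{n^2}{(n-1)^2H}\big(V+|\bar v-z|^2\big).
\]
Since $\bar v-z=\sum_i(\frac1n-w_i)(v_i-z)$, the Cauchy--Schwarz inequality gives $|\bar v-z|^2\le V(H/n^2-1)$. Hence, $\E|\zeta|^2\le V/(n-1)^2$, and for some value of $I$,
\[
1-|z+\zeta|^2\ge\big(1-(n-1)^{-2}\big)V.
\]
By Carath\'eodory's theorem, we may start from $n\le d+1$ and $V=1$. Removing vectors until at most $k$ remain, we end with $V\ge\prod_{j=k}^d(1-j^{-2})=\gamma^2$.
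\end{proof}

\begin{lemma}\label{lem.balls}
Suppose that every subfamily of at most $k$ of the balls $B(\xi_1,b_1),\dots,B(\xi_N,b_N)$ in $\R^d$ has a common point. Then, there exists $m\in\R^d$ with $\gamma|\xi_i-m|\le b_i$ for all $i$.
\end{lemma}

\begin{proof}
After a translation, we may assume that $m=0$ minimizes $\max_i(\gamma|\xi_i-m|-b_i)$. Suppose that the minimum is positive. Then, $\gamma|\xi_i|>b_i\ge0$ for all active $i$, and zero is a convex combination of the corresponding unit vectors $\xi_i/|\xi_i|$. By Lemma \ref{lem.cara}, there are a set $J$ of at most $k$ active indices and a convex combination $v$ of their unit vectors with $|v|\le\sigma$. Let $z$ be a common point of the balls indexed by $J$. Since $\langle v,z\rangle\le\sigma|z|$, some $i\in J$ satisfies $\langle\xi_i,z\rangle\le\sigma|\xi_i||z|$. Therefore,
\[
b_i^2\ge|\xi_i-z|^2\ge|\xi_i|^2-2\sigma|\xi_i||z|+|z|^2\ge\gamma^2|\xi_i|^2,
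\]
which is a contradiction.
\end{proof}

The extremal examples come from the regular simplex. Fix unit vectors $u_0,\dots,u_d\in\R^d$ with $\langle u_i,u_j\rangle=-1/d$ for $i\ne j$, so that $\sum_iu_i=0$. Let $J$ be a set of $k$ indices. The vector $\sum_{j\in J}u_j$ has squared norm $k(d+1-k)/d$, and its inner product with $u_i$ is $(d+1-k)/d$ for $i\in J$. Denoting its normalization by $e_J$, we obtain
\begin{equation}\label{eq.face}
u_i=\sigma e_J+\gamma v_i\quad\text{with unit vectors }v_i\perp e_J\quad\text{for all }i\in J.
\end{equation}
Let $h(y):=\max_i\langle u_i,y\rangle$. Given $\vartheta\in\cM_k$, we can choose $J$ so that it contains a maximizing index for each atom. Then, $h(y)\le\sigma\langle e_J,y\rangle+\gamma|y|$ at each atom, and hence
\begin{equation}\label{eq.h}
\int h\,\d\vartheta\le\gamma\int|y|\,\vartheta(\d y)\quad\text{for all }\vartheta\in\cM_k.
\end{equation}

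\begin{theorem}\label{thm.coupling}
Let $Y$ be a centered random vector in $\R^d$ with finitely many values. On an extension of the probability space, there exist a random vector $Z$ and a random variable $S$, both with finitely many values, such that, almost surely,
\begin{enumerate}
\item[(i)] the conditional law of $Z$ given $S$ belongs to $\cM_k$,
\item[(ii)] $|Z|=|Y|$,
\item[(iii)] $\E[Z\,|\,Y]=\gamma Y$.
\end{enumerate}
If $Y$ is uniform on $\{u_0,\dots,u_d\}$, then $\gamma$ cannot be replaced by a larger constant.
\end{theorem}

\begin{proof}
On the event $\{Y=0\}$, we put $Z=0$ and give $S$ a separate value. We may thus assume that $Y$ takes distinct values $y_1,\dots,y_N$ with probabilities $w_i>0$ and lengths $r_i:=|y_i|>0$.

Call a random pair $(I,Z)$ in $\{1,\dots,N\}\times\R^d$ \emph{elementary} if it takes at most $k$ values, $|Z|=r_I$, and $\E Z=0$. The vectors
\[
\big(\P(I=i),\,\E[Z\one_{\{I=i\}}]\big)_{i=1,\dots,N}\in(\R\times\R^d)^N
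\]
associated with elementary pairs form a compact set. Let $\mathcal K$ be its convex hull, which is again compact. It suffices to show that $(w_i,\gamma w_iy_i)_i\in\mathcal K$. In that case, we let $S$ select an elementary pair according to the weights of a convex combination. Then, $y_I$ has the law of $Y$, and (i)--(iii) hold with $Y=y_I$.

Suppose that $(w_i,\gamma w_iy_i)_i\notin\mathcal K$. By separation, there exist $\xi_i\in\R^d$ and $b_i\in\R$ such that
\begin{equation}\label{eq.sep}
\E\big[\langle\xi_I,Z\rangle-b_Ir_I\big]\le0<\sum_iw_i\big(\gamma\langle\xi_i,y_i\rangle-b_ir_i\big)
\end{equation}
for all elementary pairs. Here, the separating constant has been absorbed into the terms $b_ir_i$, since probabilities sum to one. Taking $I=i$ and $Z=\pm y_i$ with equal probabilities, we see that $b_i\ge0$.

We claim that the balls $B(\xi_i,b_i)$, $i\in J$, have a common point whenever $1\le|J|\le k$. Otherwise, $\max_{i\in J}(|\xi_i-m|-b_i)$ attains a minimum $\eta>0$ at some point $m$. By the optimality condition, there are convex weights $a_i$ on the active indices with $\sum_ia_iv_i=0$, where $v_i:=(\xi_i-m)/|\xi_i-m|$. Let $\P(I=i)$ be proportional to $a_i/r_i$, and let $Z:=r_Iv_I$. This pair is elementary, and
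\[
\E\big[\langle\xi_I,Z\rangle-b_Ir_I\big]=\E\big[\langle\xi_I-m,Z\rangle-b_Ir_I\big]=\eta\,\E r_I>0,
\]
contrary to \eqref{eq.sep}. This proves the claim.

Lemma \ref{lem.balls} now provides a point $m$ with $\gamma|\xi_i-m|\le b_i$ for all $i$. Since $Y$ is centered, the right-hand side of \eqref{eq.sep} equals
\[
\sum_iw_i\big(\gamma\langle\xi_i-m,y_i\rangle-b_ir_i\big)\le0.
\]
This contradiction proves the existence of $Z$ and $S$.

Finally, let $Y$ be uniform on $\{u_0,\dots,u_d\}$, and assume (i)--(iii) with a constant $\gamma'$. Conditioning on $S$ and using \eqref{eq.h}, we find that $\gamma'=\E\langle Y,Z\rangle\le\E h(Z)\le\gamma\,\E|Z|=\gamma$.
\end{proof}

\section{Worst-case errors}\label{sec.errors}

In this section, we apply the coupling to the risk measure. We begin with convex payoffs, for which the cost need not be convex or monotone.

\begin{theorem}\label{thm.convex}
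For every cost $c$, every $\mu\in\cP_1(\R^d)$, and every convex Lipschitz function $f$,
\begin{equation}\label{eq.sandwich}
\rho_k^c(f)\le\rho^c(f)\le\rho_k^{c(\gamma\,\cdot)}(f).
\end{equation}
If $c$ is finite at some positive point and $s>\gamma$, then $\rho^c(f)>\rho_k^{c(s\,\cdot)}(f)$ for $\mu=\delta_0$ and some convex Lipschitz function $f$.
\end{theorem}

\begin{proof}
Let $Y$ be centered with finitely many values, and let $Z$ and $S$ be as in Theorem \ref{thm.coupling}. Since $\E[Z/\gamma\,|\,Y]=Y$ and $|Z|=|Y|$, Jensen's inequality yields
\[
\E\big[f(x+Y)-c(|Y|)\big]\le\E\big[f(x+Z/\gamma)-c\big(\gamma|Z/\gamma|\big)\big].
\]
Conditioning on $S$, we see that the right-hand side is at most $T_kf(x)$ for the cost $c(\gamma\,\cdot)$. Taking the supremum over $Y$ and integrating, we obtain \eqref{eq.sandwich} from \eqref{eq.finite}.

For the second assertion, choose $L>0$ with $c^*(L)>0$, and let $f:=Lh$. The uniform laws on $\{ru_0,\dots,ru_d\}$, $r\ge0$, show that $\rho^c(f)\ge c^*(L)$. By \eqref{eq.h} and the convexity of $c^*$,
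\[
\rho_k^{c(s\,\cdot)}(f)\le\sup_{v\ge0}\big(L\gamma v-c(sv)\big)=c^*(L\gamma/s)\le\frac\gamma s\,c^*(L)<c^*(L).\qedhere
\]
\end{proof}

\begin{remark}
For the cost $c(v)=v^3/\sqrt t$ from \cite[Section 5.2]{KNS}, passing to $c(\gamma\,\cdot)$ means replacing $t$ by $t/\gamma^6$. For $k=2$, we have $\gamma^{-6}=(2d/(d+1))^3$, which increases to $8$ as $d\to\infty$. Hence, for convex Lipschitz payoffs, the true price bound at horizon $t$ lies between the two-point values at horizons $t$ and $8t$. No factor smaller than $8$ works in all dimensions.
\end{remark}

\subsection{Power costs}
Let $p\in(1,\infty)$, $q:=p/(p-1)$, and
\begin{equation}\label{eq.power}
c(v)=\frac{v^p}{p\,\eps^{p-1}},\qquad\text{so that}\qquad c^*(s)=\frac{\eps s^q}q.
\end{equation}
The parameter $\eps>0$ describes the level of uncertainty. For $\gamma\in(0,1)$, define
\[
\cE_p(\gamma):=\frac1q\,\min_{0\le\lambda<1}\frac{(1-2\gamma\lambda+\lambda^2)^{q/2}}{(1-\lambda^p)^{q-1}}.
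\]

\begin{theorem}\label{thm.exact}
Let $c$ be given by \eqref{eq.power}. For all $\mu\in\cP_1(\R^d)$ and $f\in\Lip_1(\R^d)$,
\begin{equation}\label{eq.lip}
\rho(f)-\rho_k(f)\le\eps\,\cE_p(\gamma).
\end{equation}
If, in addition, $f$ is convex, then
\begin{equation}\label{eq.cvx}
\rho(f)-\rho_k(f)\le\eps\,\frac{1-\gamma^q}q.
\end{equation}
For $\mu=\delta_0$, each of the two bounds is attained by a payoff in the respective class.
\end{theorem}

\begin{proof}
Replacing $f$ by $f(\eps\,\cdot)/\eps$ and rescaling $\mu$, we may assume that $\eps=1$. We write
\[
D(\lambda):=\sqrt{1-2\gamma\lambda+\lambda^2}=\sqrt{\sigma^2+(\lambda-\gamma)^2}\quad\text{for }\lambda\ge0.
\]
Let $Y$ be centered with finitely many values, let $Z$ be as in Theorem \ref{thm.coupling}, and let $\lambda\in[0,1)$. By (ii) and (iii), $\E[\,|Y-\lambda Z|^2\,|\,Y]=D(\lambda)^2|Y|^2$. Hence,
\begin{equation}\label{eq.loss}
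\E[f(x+\lambda Z)\,|\,Y]\ge f(x+Y)-a|Y|
\end{equation}
holds with $a=D(\lambda)$. If $f$ is convex, the left-hand side is at least $f(x+\gamma\lambda Y)$, so that \eqref{eq.loss} holds with $a=1-\gamma\lambda$. By (i) and (ii), $T_kf(x)\ge\E[f(x+\lambda Z)-\lambda^p|Y|^p/p]$. In both cases, it follows that
\[
\E\Big[f(x+Y)-\frac{|Y|^p}p\Big]-T_kf(x)\le\max_{r\ge0}\Big(ar-(1-\lambda^p)\frac{r^p}p\Big)=\frac{a^q}{q(1-\lambda^p)^{q-1}}.
\]
In view of \eqref{eq.finite}, minimizing over $\lambda$ gives \eqref{eq.lip}. In the convex case, we choose $\lambda=\gamma^{q-1}$. Then, $\gamma\lambda=\lambda^p=\gamma^q$, and \eqref{eq.cvx} follows.

Equality in \eqref{eq.cvx} holds for $f=h$, since $Th(0)\ge c^*(1)$ as in the previous proof and $T_kh(0)\le c^*(\gamma)$ by \eqref{eq.h}.

It remains to find an extremal payoff for \eqref{eq.lip}. For $r>0$, let
\[
f(y):=-\min_i|y-ru_i|\qquad\text{and}\qquad F(r,\lambda):=rD(\lambda)-(1-\lambda^p)\frac{r^p}p.
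\]
The uniform law on $\{ru_0,\dots,ru_d\}$ shows that $Tf(0)\ge-r^p/p$. Let $\sum_ja_j\delta_{z_j}\in\cM_k$, and choose a set $J$ of $k$ indices that contains, for each atom $z_j$, the index of a nearest point $ru_i$. Write $z_j=s_je_J+z_j'$ with $z_j'\perp e_J$. By \eqref{eq.face},
\[
-f(z_j)+\frac{|z_j|^p}p\ge\sqrt{(s_j-r\sigma)^2+(|z_j'|-r\gamma)^2}+\frac{|z_j'|^p}p.
\]
The right-hand side is a convex function of the pair $(s_j,|z_j'|)$. We have $\sum_ja_js_j=0$, and we define $\lambda\ge0$ by $\sum_ja_j|z_j'|=\lambda r$. By Jensen's inequality, the value of this law is at most $-rD(\lambda)-\lambda^pr^p/p$. Therefore,
\begin{equation}\label{eq.lower}
Tf(0)-T_kf(0)\ge\inf_{\lambda\ge0}F(r,\lambda).
\end{equation}
For $\lambda\in[0,1)$, let
\[
G(\lambda):=\max_{r>0}F(r,\lambda)=\frac{D(\lambda)^q}{q(1-\lambda^p)^{q-1}}.
\]
This function is continuously differentiable, $G'(0)=-\gamma<0$, and $G(\lambda)\to\infty$ as $\lambda\uparrow1$. It thus attains its minimum $\cE_p(\gamma)$ at some $\lambda_*\in(0,1)$. Let $r_*$ maximize $F(\,\cdot\,,\lambda_*)$. Since $F(r_*,\cdot\,)\le G$ with equality at $\lambda_*$, we have $\partial_\lambda F(r_*,\lambda_*)=G'(\lambda_*)=0$. As $F(r_*,\cdot\,)$ is convex on $[0,\infty)$, the right-hand side of \eqref{eq.lower} equals $\cE_p(\gamma)$ for $r=r_*$.
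\end{proof}

\begin{remark}\label{rem.E}\
\begin{enumerate}
\item[a)] The identity $D(\lambda)^2-\sigma(1-\lambda^2)=\big(\sqrt{1-\sigma}-\lambda\sqrt{1+\sigma}\big)^2$ shows that $\cE_2(\gamma)=\sigma/2$. For $p=2$, the worst-case error over $\Lip_1(\R^d)$ is therefore at most $\eps\eta/2$ if and only if
\[
k\ge\frac{d+1}{1+d\eta^2}.
\]
For convex payoffs, the same holds with $\eta$ in place of $\eta^2$.
\item[b)] For every $p$, we have $p^{1-q}\sigma\le q\,\cE_p(\gamma)\le3^{q/2}\sigma$. The lower bound follows from $D(\lambda)\ge\sigma$ and $D(\lambda)\ge1-\lambda\ge(1-\lambda^p)/p$. For the upper bound, take $\lambda=1-\sigma$ and use $D(\lambda)^2=(1-\lambda)^2+2\lambda(1-\gamma)$. Thus, the optimal dimension-free rate is $k^{-1/2}$ for Lipschitz payoffs, whereas \eqref{eq.cvx} gives $k^{-1}$ for convex ones.
\item[c)] The last expression for $D(\lambda)^2$ also shows that
\[
\Big(\frac{1-\gamma'}{1-\gamma}\Big)^{q/2}\cE_p(\gamma)\le\cE_p(\gamma')\le\cE_p(\gamma)\quad\text{for }0<\gamma\le\gamma'<1.
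\]
In particular, $\cE_p$ is continuous on $(0,1)$.
\end{enumerate}
\end{remark}

\subsection{Arbitrary reference measures}
We now show that, in high dimensions, the choice $\mu=\delta_0$ is irrelevant for the sharpness of \eqref{eq.lip}. The proof uses a $1$-Lipschitz map that sends most of the mass of $\mu$ close to the origin, and yet looks like an orthogonal projection on large balls around most points. The resulting payoff depends on $\mu$ and oscillates on a fine scale.

\begin{theorem}\label{thm.every}
Fix $k\ge2$ and a cost of the form \eqref{eq.power}. Then,
\[
\lim_{d\to\infty}\ \sup_{\mu\in\cP_1(\R^d)}\bigg|\sup_{f\in\Lip_1(\R^d)}\big(\rho(f)-\rho_k(f)\big)-\eps\,\cE_p\Big(\sqrt{1-1/k}\Big)\bigg|=0.
\]
\end{theorem}

\begin{proof}
Again, let $\eps=1$. Since $\gamma_{k,d}\to\sqrt{1-1/k}$, the upper bound follows from Theorem \ref{thm.exact} and Remark \ref{rem.E} c). For the lower bound, fix $n\ge k$, $R>0$, and, by Theorem \ref{thm.exact}, a function $g\in\Lip_1(\R^n)$ with
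\[
Tg(0)-T_kg(0)=\cE_p(\gamma_{k,n}).
\]
For $d\ge n$, let $M:=\lfloor d/n\rfloor$, $a:=M^{-1/8}$, and $b:=M^{-3/8}$. Choose disjoint sets $B_1,\dots,B_n\subset\{1,\dots,d\}$ with $M$ elements each. Let $\Lambda(s):=\dist(s,2\Z)-\frac12$, let $U_1,\dots,U_d$ be independent and uniform on $[0,2]$, and define a random map $\Phi\colon\R^d\to\R^n$ by
\[
\Phi_i(x):=\frac a{\sqrt M}\sum_{l\in B_i}\Lambda\Big(\frac{x_l}a+U_l\Big).
\]
By the Cauchy--Schwarz inequality on each block, $\Phi$ is $1$-Lipschitz. Hence, $f:=g\circ\Phi\in\Lip_1(\R^d)$.

Fix $x\in\R^d$. The summands in $\Phi_i(x)$ are independent and uniform on $[-\frac12,\frac12]$, so that $\E|\Phi(x)|\le a\sqrt n$. Let $s_l\in\{-1,1\}$ be the right derivative of $\Lambda$ at $x_l/a+U_l$, and define a linear map $A\colon\R^d\to\R^n$ by
\[
(Ay)_i:=\frac1{\sqrt M}\sum_{l\in B_i}s_ly_l.
\]
Its rows are orthonormal. Thus, $A$ is a contraction and $A^\top$ is an isometric right inverse. Pushing laws forward under these two maps, we obtain
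\begin{equation}\label{eq.proj}
T(g\circ A)(0)=Tg(0)\qquad\text{and}\qquad T_k(g\circ A)(0)=T_kg(0).
\end{equation}

Next, we compare $\Phi(x+\cdot\,)$ with $A$. The distance $\tau_l:=a\dist(x_l/a+U_l,\Z)$ from $x_l$ to the nearest kink is uniform on $[0,a/2]$. The number $N$ of indices $l\in B_1\cup\dots\cup B_n$ with $\tau_l<b$ therefore satisfies $\E N\le2nMb/a$. The quantity
\[
\Big|a\Lambda\Big(\frac{x_l+y_l}a+U_l\Big)-a\Lambda\Big(\frac{x_l}a+U_l\Big)-s_ly_l\Big|
\]
vanishes for $|y_l|\le\tau_l$ and never exceeds $2|y_l|$. Hence, it is at most $2|y_l|\one_{\{\tau_l<b\}}+2y_l^2/b$. Summing over $l$ and using the Cauchy--Schwarz inequality, we find that, for $|y|\le R$,
\[
|\Phi(x+y)-Ay|\le|\Phi(x)|+2R\sqrt{\frac NM}+\frac{2R^2}{b\sqrt M}=:\Delta(x).
\]
For $|y|>R$, the left-hand side is at most $|\Phi(x)|+2|y|$. Altogether,
\begin{equation}\label{eq.close}
|f(x+y)-g(Ay)|\le\Delta(x)+2R^{1-p}|y|^p\quad\text{for all }y\in\R^d.
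\end{equation}
Moreover, $\E\Delta(x)\le CM^{-1/8}$ with $C:=\sqrt n+3R\sqrt n+2R^2$.

For a $1$-Lipschitz payoff, a law with $p$-th moment $v>p^q$ does worse than $\delta_0$, since $v^{1/p}-v/p<0$. The suprema defining $T$ and $T_k$ can thus be restricted to laws with $p$-th moment at most $p^q$. By \eqref{eq.proj} and \eqref{eq.close}, it follows that
\[
Tf(x)-T_kf(x)\ge\cE_p(\gamma_{k,n})-2\Delta(x)-4p^qR^{1-p}.
\]
Given $\mu\in\cP_1(\R^d)$, Fubini's theorem provides a realization of $U_1,\dots,U_d$ with $\int\Delta\,\d\mu\le CM^{-1/8}$. For this realization,
\[
\rho(f)-\rho_k(f)\ge\cE_p(\gamma_{k,n})-2CM^{-1/8}-4p^qR^{1-p}.
\]
The right-hand side does not depend on $\mu$. Letting $d\to\infty$, then $R\to\infty$, and finally $n\to\infty$, we obtain the claim.
\end{proof}

\section{Examples and applications}\label{sec.examples}

In this section, we return to two examples from \cite{KNS}, and then ask whether a different norm in the cost would make the two-point formula exact.

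\subsection{Max call option}
Let $K\in\R$ and
\[
f(x):=\big(\max\{x_1,\dots,x_d\}-K\big)^+.
\]
This payoff is convex and $1$-Lipschitz. Part b) of the next theorem shows that it attains the bound \eqref{eq.cvx} in the limit $d\to\infty$.

\begin{theorem}\label{thm.maxcall}
Let $c$ be given by \eqref{eq.power}, and let $f$ be the max call.
\begin{enumerate}
\item[a)] Let $2\le k\le d$, and let $\mu$ be a nondegenerate Gaussian measure on $\R^d$. There exists $C>0$, depending on $d$, $k$, $p$, $K$, and $\mu$, such that
\[
C^{-1}\eps^{k+1}\le\rho(f)-\rho_k(f)\le C\eps^{k+1}\quad\text{for all }\eps\in(0,1].
\]
\item[b)] Fix $k\ge2$ and $\eps>0$, and let $\mu$ be the $d$-fold product of a fixed nondegenerate normal law. Then,
\[
\lim_{d\to\infty}\big(\rho(f)-\mu f\big)=\frac\eps q\qquad\text{and}\qquad\lim_{d\to\infty}\big(\rho_k(f)-\mu f\big)=\frac\eps q\Big(1-\frac1k\Big)^{q/2}.
\]
The second limit is an upper bound for $\rho_k(f)-\mu f$ in every dimension.
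\end{enumerate}
\end{theorem}

\begin{proof}
Write $f=\max_{0\le i\le d}\ell_i$ with $\ell_0:=0$ and $\ell_i(x):=x_i-K$. The slopes of these functions are $e_0:=0$ and the standard basis vectors $e_1,\dots,e_d$. For nonempty $J\subset\{0,\dots,d\}$, let
\[
F_J(x):=\min_{m\in\R^d}\max_{i\in J}\Big(\ell_i(x)+\frac\eps q|e_i-m|^q\Big).
\]
We first show that
\begin{equation}\label{eq.dual}
T_jf=\max_{|J|\le j}F_J\quad\text{for all }j\ge1,\qquad\text{and hence}\qquad Tf=F_{\{0,\dots,d\}}.
\end{equation}
Given $\vartheta\in\cM_j$, choose for each atom $z$ an index $i$ with $f(x+z)=\ell_i(x+z)$, and let $J$ be the set of these indices. For every $m$,
\[
f(x+z)-c(|z|)-\langle m,z\rangle\le\ell_i(x)+c^*(|e_i-m|).
\]
Integrating and minimizing over $m$, we see that the value of $\vartheta$ is at most $F_J(x)$. Conversely, let $m$ be a minimizer for $F_J(x)$, and put $z_i:=\eps|e_i-m|^{q-2}(e_i-m)$, with $z_i:=0$ if $e_i=m$. By the optimality condition, there are convex weights $w_i$ on the active indices with $\sum_iw_iz_i=0$. Since $\langle e_i-m,z_i\rangle-c(|z_i|)=c^*(|e_i-m|)$, the law $\sum_iw_i\delta_{z_i}$ has value at least $F_J(x)$. This proves \eqref{eq.dual}. The relation $\sum_iw_iz_i=0$ also shows that $m$ lies in the convex hull of the slopes, so that $|e_i-m|\le\sqrt2$ for all $i$.

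a) If $T_kf(x)<Tf(x)$, the above construction shows that more than $k$ indices are active for $F_{\{0,\dots,d\}}(x)$. Hence, $k+1$ of the numbers $\ell_i(x)$ lie within $2^{q/2}\eps$ of each other. For any $k+1$ indices, the differences between one of these numbers and the other $k$ form a nondegenerate Gaussian vector under $\mu$. Therefore, $\mu(T_kf<Tf)=O(\eps^k)$. Since $Tf-T_kf\le\eps/q$ by \eqref{eq.trivial}, the upper bound follows.

For the lower bound, let $J_0:=\{0,\dots,k\}$, and let $\bar m$ be the barycenter of $e_0,\dots,e_k$. For $i\in J_0$, put
\[
\beta_i:=\frac{|e_i-\bar m|^q}q\qquad\text{and}\qquad\psi_i(m):=\frac{|e_i-m|^q}q-\beta_i.
\]
The convex functions $\psi_i$ vanish at $\bar m$, and their gradients there are positive multiples of $\bar m-e_i$. Zero is a convex combination of these gradients, so that $\min_m\max_{i\in J_0}\psi_i(m)=0$. Any $k$ of the gradients are linearly independent, so any $k$ of the functions have a common direction of descent. Thus, there exist $\eta>0$ and points $m_0,\dots,m_k$ with $\psi_i(m_j)\le-3\eta$ for all distinct $i,j\in J_0$.

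Let $L:=2\eta+\max_{i\le d,\,j\le k}|e_i-m_j|^q/q$, and let $Q$ be the set of all $x$ with
\[
|\ell_i(x)-\eps(\beta_0-\beta_i)|\le\eps\eta\quad\text{for }i\in J_0\qquad\text{and}\qquad-L-1\le\ell_i(x)\le-L\quad\text{for }i>k.
\]
The condition for $i=0$ always holds. For $\eps\le1$, the set $Q$ is a box of volume $(2\eps\eta)^k$ inside a fixed bounded set, so $\mu(Q)$ is at least a positive constant times $\eps^k$. For $x\in Q$, we have $Tf(x)\ge F_{J_0}(x)\ge\eps(\beta_0-\eta)$. Every set $J$ with $|J|\le k$ misses some $j\in J_0$, and the choice $m=m_j$ gives $F_J(x)\le\eps(\beta_0-2\eta)$. Hence, $Tf-T_kf\ge\eps\eta$ on $Q$, and the lower bound follows.

b) Let $j\ge2$ and $\kappa_j:=\frac\eps q(1-1/j)^{q/2}$. The smallest ball containing $j$ orthonormal vectors has radius $\sqrt{1-1/j}$. Any set of at most $j$ slopes is the image of at most $j$ orthonormal vectors under a linear contraction, and thus lies in a ball of this radius. Let $x_{(1)}\ge\dots\ge x_{(d)}$ be the ordered coordinates of $x$. Applying \eqref{eq.dual}, with the indices of the $j$ largest coordinates for the lower bound, we obtain
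\[
0\le T_jf-f\le\kappa_j\qquad\text{and}\qquad T_jf(x)\ge x_{(j)}-K+\kappa_j\quad\text{if }d\ge j.
\]
For i.i.d.\ normal coordinates, $x_{(1)}\to\infty$ and $x_{(1)}-x_{(j)}\to0$ in probability as $d\to\infty$, cf.\ \cite[Chapters 1 and 2]{LLR}. Hence, $T_jf-f\to\kappa_j$ in probability and, by boundedness, $\rho_j(f)-\mu f\to\kappa_j$. Taking $j=k$ gives the assertions on $\rho_k$. The first limit follows from $\rho_j(f)\le\rho(f)\le\mu f+\eps/q$ by letting $j\to\infty$.
\end{proof}

The computations in \cite[Section 5.2]{KNS} correspond to $p=3$ and $\eps=t^{1/4}/\sqrt3$ with $t=1/12$. By part a), the two-point formula is strictly below the true value already in the example with two assets. Its error is of order $t^{3/4}$ as $t\downarrow0$, so the $o(t)$ estimate for smooth payoffs in \cite[Theorem 2.9]{NS} does not extend to the max call. For $k=2$, the two limits in part b) are approximately $0.2068$ and $0.12296$, and their ratio is $2^{-3/4}$.

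\subsection{Binomial trees}
In \cite[Section 4.5]{KNS}, a square-integrable martingale $(M_s)_{s\in[0,1]}$ is penalized by its expected quadratic variation $\E|M_1-M_0|^2$. This is the cost \eqref{eq.power} with $p=2$ and $\eps=1/2$. By Theorem \ref{thm.exact}, the two-point formula stated there has the worst-case error
\[
\frac14\sqrt{\frac{d-1}{2d}}
\]
over all reference measures and $1$-Lipschitz payoffs. One may try to reduce it by using several binomial steps. If, given $M_0$, the martingale moves along a binary tree of depth $n\ge1$, then $M_1$ takes at most $2^n$ values. For $2^n\le d$, the worst-case error of such trees is therefore at least $\sigma_{2^n,d}/4$. In particular, exactness requires depth at least $\log_2(d+1)$.

\subsection{Other norms}
We finally replace the cost $c(|y|)$ by $c(\|y\|)$ for an arbitrary norm on $\R^d$, which does not affect \eqref{eq.finite}. We use the following theorem of Nachbin \cite{Nachbin}: a $d$-dimensional real normed space in which every family of pairwise intersecting closed balls has a common point is linearly isometric to $\ell_\infty^d$. By compactness, it is enough to check finite families.

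\begin{proposition}
The identity $T_2f=Tf$ holds for all costs $c$ and all convex Lipschitz functions $f$ if and only if $(\R^d,\|\cdot\|)$ is linearly isometric to $\ell_1^d$.
\end{proposition}

\begin{proof}
Let $\|\cdot\|$ be the $\ell_1$-norm, and let $Y$ be centered with finitely many values. We sample one coordinate, as in Maurey's method. On $\{Y\ne0\}$, choose $I$ with $\P(I=i\,|\,Y)=|Y_i|/\|Y\|$, and put $Z:=\|Y\|\operatorname{sgn}(Y_I)e_I$. On $\{Y=0\}$, put $I:=0$ and $Z:=0$. Then, $\|Z\|=\|Y\|$ and $\E[Z\,|\,Y]=Y$, so the value of $Z$ is at least that of $Y$ for every convex payoff. Since $\E[Z\one_{\{I=i\}}]=\E[Y_i]e_i=0$ for $i\ge1$, the conditional law of $Z$ given $I$ is centered and carried by a line. By \eqref{eq.finite} in dimension one, its value is at most $T_2f(x)$. Hence, $Tf=T_2f$.

Conversely, assume the identity, and consider finitely many pairwise intersecting balls for the dual norm $\|\cdot\|_*$, with centers $\xi_i$ and radii $b_i$. Let $f(y):=\max_i(\langle\xi_i,y\rangle-b_i)$ and $c:=\infty\cdot\one_{(1,\infty)}$. Given two points in the unit ball of $\|\cdot\|$, choose a maximizing index for each, and let $m$ be a common point of the two corresponding balls. Then, $f\le\langle m,\cdot\,\rangle$ at both points. It follows that $Tf(0)=T_2f(0)\le0$. Now, $Tf(0)$ is the value at the origin of the concave envelope of $f$ on the unit ball. A supergradient $m'$ of this envelope at the origin thus satisfies $f(y)\le\langle m',y\rangle$ for all $\|y\|\le1$, which means that $\|\xi_i-m'\|_*\le b_i$ for all $i$. By Nachbin's theorem, the dual space is isometric to $\ell_\infty^d$, and the claim follows.
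\end{proof}

\begin{thebibliography}{99}

\bibitem{ABMT} K.~Adiprasito, I.~B\'ar\'any, N.~H.~Mustafa, and T.~Terpai. Theorems of Carath\'eodory, Helly, and Tverberg without dimension. \emph{Discrete Comput. Geom.}, 64:233--258, 2020.

\bibitem{BDT} D.~Bartl, S.~Drapeau, and L.~Tangpi. Computational aspects of robust optimized certainty equivalents and option pricing. \emph{Math. Finance}, 30:287--309, 2020.

\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere, and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.}, 17:477--501, 2013.

\bibitem{BK} R.~Brandenberg and S.~K\"onig. No dimension independent core-sets for containment under homothetics. arXiv:1010.4229.

\bibitem{Ciosmak} K.~J.~Ciosmak. Applications of Strassen's theorem and Choquet theory to optimal transport problems, to uniformly convex functions and to uniformly smooth functions. arXiv:2001.11292.

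\bibitem{DGK} L.~Danzer, B.~Gr\"unbaum, and V.~Klee. Helly's theorem and its relatives. In \emph{Convexity}, Proc. Sympos. Pure Math. VII, pages 101--180. Amer. Math. Soc., 1963.

\bibitem{Grunbaum} B.~Gr\"unbaum. On some covering and intersection properties in Minkowski spaces. \emph{Pacific J. Math.}, 9:487--494, 1959.

\bibitem{Henk} M.~Henk. A generalization of Jung's theorem. \emph{Geom. Dedicata}, 42:235--240, 1992.

\bibitem{KNS} M.~Kupper, M.~Nendel, and A.~Sgarabottolo. Risk measures based on weak optimal transport. arXiv:2312.05973, December 2023.

\bibitem{LLR} M.~R.~Leadbetter, G.~Lindgren, and H.~Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem{Nachbin} L.~Nachbin. A theorem of the Hahn--Banach type for linear transformations. \emph{Trans. Amer. Math. Soc.}, 68:28--46, 1950.

\bibitem{NS} M.~Nendel and A.~Sgarabottolo. A parametric approach to the estimation of convex risk functionals based on Wasserstein distance. arXiv:2210.14340, version of August 2024.

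\bibitem{Pinelis} I.~Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. \emph{Electron. J. Probab.}, 14:663--727, 2009.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~5. \'Ecole Polytechnique, 1981.

\bibitem{Tinarrage} R.~Tinarrage. Sharp approximate Carath\'eodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.

\bibitem{Winkler} G.~Winkler. Extreme points of moment sets. \emph{Math. Oper. Res.}, 13:581--587, 1988.

\end{thebibliography}

\end{document}
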